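# On completely perfect sets of arbitrary nonparametric tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** For several tests with quadratic statistics, Ermakov showed that an alternative at distance $n^{-r}$ from the hypothesis is the sum of two functions. The first lies in a Besov ball and carries the power. The second is not seen by the test. We prove that such a splitting exists for every test of a signal in Gaussian white noise. The first summand lies in a compact set with the metric entropy of the same Besov ball, and the second can be added to any alternative of the same order without changing the power. We also show that the first summand can be chosen in one of $\exp(n^{1-2r+\eta})$ subspaces of polynomial dimension, for any $\eta>0$. Both results are optimal in order. The first is extended to arbitrary tests on a density.

**AMS subject classification:** 62G10, 62G20, 41A46.

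**Keywords:** maxisets, power function, consistency, signal detection, regularity lemma.

## 1. Introduction

Consider the observation
$$dY_n(t)=f(t)\,dt+n^{-1/2}dw(t),\qquad t\in[0,1],\tag{1.1}$$
where $f\in\mathbb L_2(0,1)$ and $w$ is a Wiener process. The hypothesis $f=0$ is tested against alternatives of norm at most $Cn^{-r}$, $0<r<1/2$. Throughout,
$$s=\frac r{2-4r}.$$

Ermakov [5, 6] determined which part of such an alternative is responsible for the power of quadratic tests, kernel tests and $\chi^2$-tests. The alternative splits as $f=f_1+f_2$, with $f_1$ in a ball of the Besov space $\mathbb B^s_{2\infty}$. The power at $f_1$ is almost the power at $f$, and the power at $f_2$ is almost the level. He called maxisets with this property *completely perfect*. He also obtained a version for the Cramér–von Mises test, with another smoothness index.

These proofs use the quadratic form of the statistics. Consistent sequences have since been described for some other tests, including the Kolmogorov test (Ermakov [7]) and $p$-norm tests (Kock and Preinerstorfer [13]). This leaves open whether the splitting belongs to particular statistics or to the testing problem itself.

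The closest result for arbitrary tests is due to Janssen [11]. On the ball $\sqrt n\|f\|\le R$, the power of any test is close to its level on the orthogonal complement of a subspace of dimension $O(e^{R^2})$. At the rate $n^{-r}$ this dimension is exponential in a power of $n$, while the $\chi^2$-test uses only $n^{2-4r}$ cells. Kock and Preinerstorfer [14] bound the volume of the set on which a test can outperform the $\chi^2$-test. Other recent general results [1, 12, 18] concern the minimax risk for a given set of alternatives, rather than the power function of a given test.

We prove the following, with no assumption on the form of the test.

1. On the ball $\sqrt n\|f\|\le R$, all increments of the power function are controlled by $\exp((1+\eta)R^2/2)$ linear functionals.
2. Every sequence of tests has a completely perfect set with $\delta$-entropy $O(\delta^{-1/s})$. This is the entropy of a ball in $\mathbb B^s_{2\infty}$. In this sense Ermakov's maxisets are the largest that any test can have.
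3. The parts $f_1$ can also be chosen in a union of $\exp(R^{2+\eta})$ subspaces whose dimension is polynomial in $R$, even if polynomially small errors are required.
4. Versions of the first two statements hold for tests on a density.

For the first three statements we give matching lower bounds.

One property of Ermakov's maxisets does not extend. His tests are consistent on the whole maxiset with a small ball removed, and this already fails for a one-sided linear test. We therefore speak of completely perfect sets.

Several tools are borrowed. The greedy constructions are those of the weak regularity lemmas of Frieze and Kannan [9], Lovász and Szegedy [15], and Trevisan, Tulsiani and Vadhan [16]. Lemma 7.1 combines the $\varepsilon$-net argument of Haussler and Welzl [10] with a covering bound of Zhang [17]. De, Mossel and Neeman [3] used sampled gradients of a smoothed function to find its relevant directions. The dyadic encoding in Section 7.3 is the binary tree mechanism of differential privacy [4].

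Section 2 contains the definitions. Sections 3 and 4 treat signal detection, and Section 5 treats tests on a density. Lower bounds are stated in Section 6. All proofs are collected in Section 7.

The letters $c,C$ stand for positive constants, and subscripts show the parameters on which they depend. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $[a]$ for the integer part of $a$. The entropy $H(U,\delta)$ is the logarithm of the least number of $\mathbb L_2$-balls of radius $\delta$ that cover $U$. Norms of matrices and tensors are Hilbert–Schmidt norms.

## 2. Main definitions

### 2.1. Negligible functions

A test $K$ is a measurable function of the observation with values in $[0,1]$. Its level is $\alpha=\alpha(K)\in(0,1)$, and its type II error probability is $\beta(K,f)$. In the model (1.1), put
$$z(K,f)=\Phi^{-1}(\beta(K,f)),\qquad x_\alpha=z(K,0).$$
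Since $\Phi$ is a contraction, bounds on increments of $z$ imply the same bounds for $\beta$. They remain informative when the error probabilities are exponentially small.

We measure the influence of a function $v$ on the test by
$$\Delta(K,v,\rho)=\sup\bigl\{|z(K,g+tv)-z(K,g)|:\ \|g\|\le\rho,\ |t|\le1\bigr\}.$$

### 2.2. Completely perfect sets

We use the orthogonal formulation of [6, Theorem 4.6]. In [5] the first summand was instead a metric projection.

A set $U$ is *completely perfect at rate $r$* for tests $K_n$ if the following holds. For all $\epsilon,C_0>0$ there are $\gamma$ and $n_0$ such that, for $n\ge n_0$, every $f$ with $\|f\|\le C_0n^{-r}$ can be written as
$$f=f_1+f_2,\qquad f_1\in\gamma U,\qquad \langle f_1,f_2\rangle=0,\tag{2.1}$$
with
$$|\beta(K_n,f)-\beta(K_n,f_1)|\le\epsilon,\qquad \beta(K_n,f_2)\ge1-\alpha(K_n)-\epsilon.\tag{2.2}$$

Both inequalities follow, on taking $g=f_1$ and $g=0$, from the stronger property
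$$\Delta(K_n,f_2,C_0n^{-r})\le\epsilon.\tag{2.3}$$

### 2.3. Besov bodies of a dictionary

A *dictionary* is a sequence $\Psi=(\psi_j)$ with $\|\psi_j\|\le1$. Let $\Sigma_m$ be the set of linear combinations of at most $m$ of the first $2^m$ functions $\psi_j$. Define
$$\mathbb B^s(\Psi)=\Bigl\{f:\ \|f\|\le1,\ \ \sup_{m\ge1}m^{2s}\operatorname{dist}(f,\Sigma_m)\le1\Bigr\}.$$
It takes $m^2$ bits to name the functions used in an element of $\Sigma_m$. So $m^2$ plays the role of the number of Fourier coefficients in the definition of $\mathbb B^s_{2\infty}$.

## 3. Completely perfect sets of arbitrary tests

**Theorem 3.1.** *Let $0<\eta<1$ and $R\ge1$. For every test $K$ in the model (1.1) there are*
$$N\le C_\eta\exp\{(1+\eta)R^2/2\}$$
*functions $\psi_j$, $\|\psi_j\|\le1$, such that*
$$|\beta(K,f)-\beta(K,g)|\le C_\eta\sqrt n\Bigl(\max_{j\le N}|\langle f-g,\psi_j\rangle|+e^{-c_\eta R^2}\|f-g\|\Bigr)\tag{3.1}$$
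*whenever $\sqrt n\max(\|f\|,\|g\|)\le R$.*

*The same bound holds for $|z(K,f)-z(K,g)|$ whenever $2\sqrt n\max(\|f\|,\|g\|)+|x_\alpha|\le R$.*

Taking the span of the $\psi_j$ gives Janssen's theorem for large $R$, with nearly the square root of his dimension bound and with flatness around every point of the ball. The essential gain is that (3.1) contains a maximum. Because of this, each alternative needs only a few of the $\psi_j$.

**Theorem 3.2.** *For every test $K$ and every $L\ge1$ there is a set $\Psi(K,L)$ of at most $e^{CL}$ functions of norm at most one with the following property. Let $\rho,\epsilon>0$ satisfy*
$$\max\{n\rho^2,\ x_\alpha^2,\ \log(1/\epsilon)\}\le L.$$
*Then every $f$ with $\|f\|\le\rho$ has an orthogonal projection $f_1$ on the span of at most $Cn\rho^2\epsilon^{-2}$ elements of $\Psi(K,L)$ such that*
$$\Delta(K,f-f_1,\rho)\le\epsilon.$$
*The constant $C$ is absolute.*

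**Theorem 3.3.** *Let $K_n$ be any tests whose levels are bounded away from zero and one. There is a dictionary $\Psi$ such that, for every $r\in(0,1/2)$, the set $U=\mathbb B^s(\Psi)$ has the following properties.*

*i. It is completely perfect at rate $r$, and (2.3) holds.*

*ii. It is compact, and $H(U,\delta)\le C_s\delta^{-1/s}$ for $0<\delta<1$.*

*iii. If $r<1/3$, its closed symmetric convex hull also has entropy $O(\delta^{-1/s})$. If $r\ge1/3$, this hull has entropy $O(\delta^{-a})$ for every $a>2$.*

*One dictionary can be chosen for any countable family of such sequences of tests.*

In particular, suppose $\|f_n\|\le C_0n^{-r}$ and $f_n$ is consistent, that is, $\limsup(\alpha(K_n)+\beta(K_n,f_n))<1$. Then $f_n$ is the sum of a consistent sequence in some $\gamma U$ and an orthogonal sequence. For $r<1/3$, the set can be taken to be a ball of a Banach space, as in [5].

**Remark 3.1.** Theorem 3.2 also covers large deviations. Let $\rho\asymp n^{-r}$ and $x_\alpha\asymp n^\omega$, where $0<\omega\le1/2-r$, and let $\epsilon$ be a small multiple of $x_\alpha$. The logarithm of the number of subspaces is then $O(n^{2-4r-2\omega})$. This corresponds to the smoothness $r/(2-4r-2\omega)$ that appears for quadratic tests in [8].

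## 4. Reduction to subspaces of polynomial dimension

Put $R=\sqrt n\rho$. For Ermakov's quadratic tests, all the parts $f_1$ lie in one subspace of dimension $O(R^4)$. Theorem 3.2 uses $\exp(CR^4)$ subspaces. The next theorem shows that $\exp(R^{2+\eta})$ subspaces suffice if their dimension may be a higher power of $R$. Here $f_2$ is required to be negligible in the plane of $f_1$ and $f_2$, which is still stronger than (2.2).

**Theorem 4.1.** *Let $A\ge4$, $0<\eta\le1$ and $R\ge R_0(A,\eta)$. For every test $K$ there are at most $\exp(R^{2+\eta})$ subspaces, each of dimension at most $R^{CA/\eta}$, with the following property.*

*Every $f$ with $\sqrt n\|f\|\le R$ is a sum of orthogonal functions $f_1$ and $f_2$ such that $f_1$ belongs to one of these subspaces and*
$$|\beta(K,af_1+bf_2)-\beta(K,af_1)|\le R^{-A}\quad\text{for all }a,b\in[-1,1].\tag{4.1}$$
*The constant $C$ is absolute.*

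The Kullback–Leibler divergence between any of these alternatives and the hypothesis is at most $R^2/2$. So choosing the subspace takes only slightly more information than the observation can contain about $f$.

## 5. Tests on a density

In this section $K$ is any test based on independent observations $X_1,\dots,X_n$ with density $1+f$ on $(0,1)$. For $0<c_0<1$, put
$$\mathcal F(\rho)=\Bigl\{f:\ \int f=0,\ \ 1+f\ge c_0,\ \ \|f\|\le\rho\Bigr\}.$$

**Theorem 5.1.** *For every test $K$ and $R\ge1$ there are $N\le\exp(CR^2)$ functions $\psi_j$, $\|\psi_j\|\le1$, such that*
$$|\beta(K,f)-\beta(K,g)|\le C_{c_0}\sqrt n\Bigl(\max_{j\le N}|\langle f-g,\psi_j\rangle|+e^{-R^2}\|f-g\|\Bigr)$$
*for all $f\in\mathcal F(R/\sqrt n)$ and all densities $1+g$ with $\sqrt n\|g\|\le R$.*

**Theorem 5.2.** *Let $0<\epsilon<1$ and $L=1+n\rho^2+\log(1/\epsilon)$. For every test $K$ there is a finite set $U_n\subset\mathcal F(\rho)$ with*
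$$\log|U_n|\le C_{c_0}L(1+n\rho^2)\epsilon^{-2}$$
*and the following property. Every $f\in\mathcal F(\rho)$ equals $f_1+f_2$, where $f_1\in U_n$, $|\langle f_1,f_2\rangle|\le\epsilon\rho^2$, and*
$$|\beta(K,g+tf_2)-\beta(K,g)|\le\epsilon$$
*for all $g\in\mathcal F(\rho)$ and $|t|\le1$ such that $1+g+tf_2\ge0$.*

For $\rho=C_0n^{-r}$ and fixed $\epsilon$, we have $\log|U_n|=O(n^{2-4r})$. Hence $\bigcup_nU_n$ has entropy $O(\delta^{-1/s})$, as in Theorem 3.3. The function $1+f_1$ is automatically a density bounded away from zero. For the Cramér–von Mises test, this is part of assumption B1 in [5].

**Remark 5.1.** The lower bound on $1+f$ cannot be dropped from Theorem 5.1. Let $1\ll R^2\le n$, and let $1+f$ vanish on an interval of length $R^2/(2n)$ and be constant elsewhere. Moving mass $1/n$ uniformly into this interval changes $\sqrt nf$ by $O(1/R)$ in norm. It changes the probability that the interval is empty by about $1-e^{-1}$.

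## 6. Optimality

**Theorem 6.1.** *Consider the model (1.1).*

*i. For every $r$ there are tests for which every completely perfect set satisfies $H(U,\delta)\ge c\delta^{-1/s}$ for small $\delta$.*

*ii. For every $r$ there are tests for which every symmetric convex completely perfect set satisfies*
$$\limsup_{\delta\to0}\frac{\log H(U,\delta)}{\log(1/\delta)}\ge2.$$
*For these tests, with $R=n^{1/2-r}$, any subspaces with the property in Theorem 4.1 have total dimension at least $\exp(cR^2)$.*

*iii. For any $N\le\exp\{(1-\eta)R^2/2\}$ functions $\psi_j$ of norm one, there are a test $K$ of level $\alpha$ and functions $g_j$ with $\sqrt n\|g_j\|=R$ such that*
$$\beta(K,g_j+v)=\Phi(x_\alpha-\sqrt n\langle v,\psi_j\rangle)+o(1)$$
*as $R\to\infty$, uniformly in $j$ and in $v$ from the span of the $\psi_j$.*

*iv. For $A\ge4$, $0<\eta\le1$ and large $R$, there is a test for which the dimension bound in Theorem 4.1 cannot be replaced by $R^{A/(2\eta)}$.*

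By i, ii and Theorem 3.3, the optimal entropy exponent is $1/s$ for general sets and $\max(1/s,2)$ for Banach balls. For $r>1/3$, convexity therefore has to be given up to keep the Besov entropy. By ii and iv, both the exponent $2$ and the order $A/\eta$ in Theorem 4.1 are optimal.

Statement iii is a converse to Theorem 3.1: every family of functionals of nearly that size is actually used by some test. It also shows that the factor $1/2$ in the exponent is optimal. To see this, take the $\psi_j$ orthonormal. Given fewer than $N/2$ functionals, some unit vector $v$ in the span of the $\psi_j$ is annihilated by all of them and has $\langle v,\psi_j\rangle\ge2^{-1/2}$ for some $j$. Then (3.1), with radius $R+1$ and these functionals, fails for the pair $g_j$, $g_j+v/\sqrt n$.

## 7. Proof of Theorems

For the model (1.1), expand in an orthonormal basis and multiply by $\sqrt n$. The observation becomes $y=\theta+\xi$, where $\theta\in\ell_2$, $\|\theta\|=\sqrt n\|f\|$, and $\xi$ is a standard Gaussian sequence. We write
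$$\phi=1-K,\qquad \beta(\theta)=\mathbf E\,\phi(\theta+\xi),\qquad z=\Phi^{-1}\circ\beta.$$
By the Neyman–Pearson lemma, for every test,
$$|z(\theta)-z(\theta')|\le\|\theta-\theta'\|.\tag{7.1}$$

### 7.1. A sampling lemma

**Lemma 7.1.** *Let $G$ be a random vector in the unit ball of a separable Hilbert space, and let $p,\mu\in(0,1/2]$. There are $N\le Cp^{-1}\mu^{-2}\log(1/(p\mu))$ possible values $\psi_1,\dots,\psi_N$ of $G$ such that, for all $v$,*
$$\mathbf P\Bigl(|\langle G,v\rangle|>\max_j|\langle\psi_j,v\rangle|+\mu\|v\|\Bigr)\le p.$$

*Proof.* First, let $h_1,\dots,h_M$ be any points of the unit ball and let $\|v\|=1$. Start from $w=0$. As long as $|\langle h_i,v-w\rangle|>\mu/4$ for some $i$, add $\pm\mu h_i/4$ to $w$, with the sign of that inner product. Each step decreases $\|v-w\|^2$ by at least $\mu^2/16$.

So there is a set $\mathcal V$ of at most $(2M+1)^{16/\mu^2}$ vectors, depending only on the collection of points, such that every unit $v$ has some $w\in\mathcal V$ with
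$$\max_i|\langle h_i,v-w\rangle|\le\mu/4.$$

Now draw independent copies $G_1,\dots,G_N,G_1',\dots,G_N'$ of $G$, where $Np\ge8$. Let $B$ be the event that the assertion fails for $\psi_j=G_j$. The violating vectors form an open set, so it suffices to consider countably many $v$, and $B$ is measurable.

On $B$, fix a violating unit vector $v$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $pN/2$ of the $G_i'$ satisfy
$$|\langle G_i',v\rangle|>\max_j|\langle G_j,v\rangle|+\mu.$$
Construct $\mathcal V$ for all $2N$ points. In this case some set $\{|\langle\cdot,w\rangle|>a\}$, $w\in\mathcal V$, contains none of the $G_j$ and at least $pN/2$ of the $G_i'$.

Sets of this form cut out at most $(2N+1)|\mathcal V|$ subsets of the $2N$ points. Interchange each pair $G_i,G_i'$ independently with probability $1/2$. A fixed subset of at least $pN/2$ points then lies entirely in the second sample with probability at most $2^{-pN/2}$. Hence
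$$\mathbf P(B)\le2(4N+1)^{1+16/\mu^2}2^{-pN/2}.$$
This is less than one for some $N$ of the stated size. ∎

### 7.2. Proof of Theorems of Section 3

*Proof of Theorem 3.1.* Put $\kappa=\eta/8$, $\sigma=(1+\kappa)^{-1}$ and $\tau=(1-\sigma^2)^{1/2}$. Write the noise as $\sigma\xi+\tau\xi'$, with independent standard Gaussian sequences. For a sequence $y$, define
$$h(y)=\mathbf E\,\phi(y+\tau\xi'),\qquad G(y)=\bigl(\mathbf E\,\xi_j'\,\phi(y+\tau\xi')\bigr)_{j\ge1}.$$

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave. Among functions with values in $[0,1]$ and a given mean, the covariance with a standard normal variable is largest for the indicator of a half-line. Therefore $\|G(y)\|\le I(h(y))$, and we can write $G=I(h)\bar G$ with $\|\bar G\|\le1$.

Differentiating the Cameron–Martin formula for a shift of $\xi'$ gives
$$\partial_v\beta(x)=\tau^{-1}\,\mathbf E\bigl[I(h(y))\langle\bar G(y),v\rangle\bigr],\qquad y=x+\sigma\xi.\tag{7.2}$$
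The field $\bar G$ is the same for all $x$.

Apply Lemma 7.1 to $\bar G(\sigma\xi)$ with
$$p=\Phi(-(1+2\kappa)R),\qquad \mu=\tfrac12e^{-\kappa^2R^2/2}.$$
The number of vectors obtained is at most $CR^3\exp\{(1+4\kappa+6\kappa^2)R^2/2\}$, which is within the stated bound.

Fix $v$, and put
$$a=\max_j|\langle\psi_j,v\rangle|+\mu\|v\|,\qquad S=\{y:|\langle\bar G(y),v\rangle|>a\}.$$
Then $\mathbf P(\sigma\xi\in S)\le p$. Let $\|x\|\le R$ and $d=R-\|x\|$. By (7.1),
$$\mathbf P(x+\sigma\xi\in S)\le\Phi\bigl(\|x\|/\sigma-(1+2\kappa)R\bigr)\le\Phi(-d-\kappa R)\le\mu e^{-d^2/2}.$$

Split the expectation in (7.2) according to whether $y\in S$. On $S$, use $I\le\varphi(0)$. Off $S$, use Jensen's inequality $\mathbf E I(h(y))\le I(\beta(x))=\varphi(z(x))$. This gives
$$|\partial_v\beta(x)|\le\tau^{-1}\bigl(a\,\varphi(z(x))+\mu\|v\|\,\varphi(d)\bigr).\tag{7.3}$$
Integration along a segment proves (3.1).

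If $2\|x\|+|x_\alpha|\le R$, then (7.1) gives $|z(x)|\le d$. Divide (7.3) by $\varphi(z(x))$ to get $|\partial_vz(x)|\le\tau^{-1}(a+\mu\|v\|)$, and integrate again. ∎

*Proof of Theorem 3.2.* Let $\Psi(K,L)$ be given by Theorem 3.1 with $\eta=1/2$ and $R^2=C_1L$. Take the absolute constant $C_1$ large enough that
$$4\sqrt n\rho+|x_\alpha|\le R,\qquad C_\eta\sqrt L\,e^{-c_\eta R^2}\le e^{-L}/2\le\epsilon/2.$$
For $\|v\|\le\rho$ we then have
$$\Delta(K,v,\rho)\le C_\eta\sqrt n\max_j|\langle v,\psi_j\rangle|+\epsilon/2.$$

Start with the zero subspace, and let $f_1$ always denote the projection of $f$ on the current subspace. As long as
$$|\langle f-f_1,\psi_j\rangle|>\epsilon/(2C_\eta\sqrt n)$$
for some $j$, adjoin $\psi_j$ to the subspace. Each step increases $\|f_1\|^2$ by at least $\epsilon^2/(4C_\eta^2n)$. The process therefore stops after at most $4C_\eta^2n\rho^2\epsilon^{-2}$ steps, and then $\Delta(K,f-f_1,\rho)\le\epsilon$. ∎

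*Proof of Theorem 3.3.* For $L=1,2,\dots$ in turn, list the elements of all the sets $\Psi(K_n,L)$ with $n\le e^L$. For a countable family of sequences, do this at stage $L$ for the first $L$ sequences. The first $L$ stages occupy at most $2^{CL}$ places in the resulting dictionary.

i. Fix $r$, $C_0$ and $\epsilon$, and put $\rho=C_0n^{-r}$ and $L=[n\rho^2]+1$. For large $n$, we have $n\le e^L$ and Theorem 3.2 applies. It gives (2.3), with $f_1\in\Sigma_m$ for some $m\le C_2n^{1-2r}$, where $C_2$ depends only on $C_0$ and $\epsilon$.

For $l\ge m$, the distance from $f_1$ to $\Sigma_l$ is zero. For $l<m$, since $2s(1-2r)=r$,
$$l^{2s}\operatorname{dist}(f_1,\Sigma_l)\le m^{2s}\|f_1\|\le C_2^{2s}C_0.$$
Thus $f_1\in\gamma U$, with $\gamma$ independent of $n$.

ii. Take $m=[(2/\delta)^{1/(2s)}]+1$. Every $f\in U$ is within $\delta/2$ of the unit ball of one of $2^{m^2}$ subspaces of dimension at most $m$. Hence
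$$H(U,\delta)\le m^2\log2+m\log(6/\delta)\le C_s\delta^{-1/s}.$$
The set $U$ is closed, so it is compact.

iii. Carl, Kyrezi and Pajor [2] proved that if a subset of a Hilbert space has entropy $O(\delta^{-a})$ with $a>2$, then so does its symmetric convex hull. Apply this with $a=1/s$ if $r<1/3$, and with any $a>2$ otherwise. ∎

### 7.3. Proof of Theorem 4.1

The main step is to locate the gradient at $x$, with high accuracy, in a subspace that depends only on a noisy copy of $x$.

**Lemma 7.2.** *Let $\phi:\mathbb R^D\to[0,1]$ be measurable and put $\beta(x)=\mathbf E\phi(x+\xi)$. Let $0<\tau\le1/2$, and let $d,k$ be positive integers. There is a measurable family of subspaces $E(y)\subset\mathbb R^D$ of dimension at most $k$ such that, for $R\ge1$ and $\|x\|\le R$,*
$$\mathbf E\operatorname{dist}\bigl(\nabla\beta(x),E(x+\tau\xi)\bigr)\le C_d\bigl(\tau^{d+1}+R^{2d}k^{-1/2}\bigr).$$
*The constant does not depend on $D$.*

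*Proof.* Parseval's identity for the Hermite expansion of $\phi(x+\xi)$ gives
$$\|\nabla^l\beta(x)\|^2\le l!.\tag{7.4}$$
Put $h(y)=\nabla_y\,\mathbf E\phi(y+\sqrt{1-\tau^2}\,\xi)$. This function has bounded derivatives of all orders, and $\mathbf E\nabla^ih(x+\tau\xi)=\nabla^{i+1}\beta(x)$.

Consider the Ornstein–Uhlenbeck operator
$$\mathcal L_x=-\tau^2\sum_j\partial^2_{y_j}+\langle y-x,\nabla_y\rangle.$$
It multiplies the $l$-th Hermite component with respect to $N(x,\tau^2\mathrm{Id})$ by $l$. The $l$-th component of $\nabla^ih$ has squared norm $\tau^{2l}\|\nabla^{l+i+1}\beta(x)\|^2/l!$. So, by (7.4), for every polynomial $q$ and $y=x+\tau\xi$,
$$\mathbf E\|(q(\mathcal L_x)\nabla^ih)(y)\|^2\le\sum_{l\ge0}q(l)^2\tau^{2l}(l+i+1)^{i+1}.\tag{7.5}$$

Now take $q(l)=\prod_{j=1}^d(1-l/j)$ and define
$$Q_y(x')=(q(\mathcal L_{x'})h)(y).$$
The operator $q(\mathcal L_x)$ keeps the component of order zero, which is $\nabla\beta(x)$, and removes those of orders $1,\dots,d$. Summing the remaining components as in (7.5), we get
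$$\mathbf E\|Q_y(x)-\nabla\beta(x)\|^2\le C_d\tau^{2d+2}.\tag{7.6}$$

For fixed $y$, the map $Q_y$ is a polynomial of degree at most $d$. Write
$$Q_y(x')=M(y)\,(1,x',\dots,x'^{\otimes d}),$$
where the linear map $M(y)$ is formed from the symmetric coefficient tensors. It depends only on $y$.

To bound its norm, use the identities
$$\mathcal L_{x+w}=\mathcal L_x-\partial_w,\qquad \partial_w\mathcal L_x=(\mathcal L_x+1)\partial_w,$$
where $\partial_w$ is the derivative in $y$ along $w$. Moving all these derivatives to the right gives
$$Q_y(x+w)=\sum_{i=0}^d(q_i(\mathcal L_x)\nabla^ih)(y)[w^{\otimes i}],$$
with polynomials $q_i$ that depend only on $d$. By (7.5), each coefficient here has mean square norm at most $C_d$. Substituting $w=x'-x$ and expanding, we obtain $\mathbf E\|M(y)\|^2\le C_dR^{2d}$.

Let $E(y)$ be spanned by the first $k$ left singular vectors of $M(y)$, chosen measurably. The remaining singular values are at most $\|M(y)\|/\sqrt k$. Therefore
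$$\operatorname{dist}(Q_y(x),E(y))\le\sqrt{d+1}\,R^d\,\|M(y)\|/\sqrt k.$$
Together with (7.6), this proves the lemma. ∎

We now prove the theorem. Throughout, $R$ is large in terms of $A$ and $\eta$.

*Step 1. Reduction to finite dimension.* Let $\phi_D$ be the conditional expectation of $\phi$, under the hypothesis, given the first $D$ coordinates. On the ball of radius $R$, the two power functions differ by at most $e^{R^2/2}(\mathbf E_0(\phi-\phi_D)^2)^{1/2}$. For large $D$ this is at most $R^{-A}/4$. So we may assume that $\phi$ depends on $D$ coordinates, and prove (4.1) with $R^{-A}/2$.

It is enough to obtain (4.1) for a splitting $\theta=u+v$ with $u\in\mathbb R^D$ and $\langle u,v\rangle\ge0$. Indeed, choose $w$ in the plane of coordinates $D+1$ and $D+2$, orthogonal to $\theta$, with $\|w\|^2=\langle u,v\rangle$. Then $u+w$ and $v-w$ are orthogonal, and the values of $\beta$ are unchanged. This adds two dimensions to each subspace.

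The remaining requirements involve only the first $D$ coordinates of $\theta$, so we take $\theta\in\mathbb R^D$.

*Step 2. A splitting for a fixed alternative.* Put $\epsilon=R^{-A-1}$ and $\Lambda=R^2/\epsilon$. Fix a grid $\Gamma\subset[-1,1]^2$ of mesh at most $\epsilon/R^2$, with $|\Gamma|\le R^{CA}$.

We construct increasing symmetric polytopes $V_i$, starting from $V_0=\{0\}$. Let $u_i$ be the point of $V_i$ nearest to $\theta$, and put $v_i=\theta-u_i$. Suppose that, for some $(a,b)\in\Gamma$, the point $x_i=au_i+bv_i$ satisfies
$$|\langle\nabla\beta(x_i),v_i\rangle|>2\epsilon.$$
Then let $V_{i+1}$ be the convex hull of $V_i$ and $\pm\Lambda\nabla\beta(x_i)$. Otherwise put $V_{i+1}=V_i$.

For $i\le j$ we have $u_i\in V_j$, and hence
$$\|u_j-u_i\|^2\le\|v_i\|^2-\|v_j\|^2.\tag{7.7}$$
Taking $i=0$ shows that $\langle u_j,v_j\rangle\ge0$. Consequently $\|au_j+bv_j\|\le R$ for $|a|,|b|\le1$.

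When the polytope is enlarged, one of the two new points, say $w$, satisfies $\langle w-u_i,v_i\rangle\ge R^2$ and $\|w-u_i\|\le2\Lambda$. Moving from $u_i$ towards $w$ by the fraction $R^2/(4\Lambda^2)$ shows that
$$\|v_{i+1}\|^2\le\|v_i\|^2-\epsilon^2/4.$$
Let $m=2^J$ be the least power of two exceeding $4R^2/\epsilon^2$, so that $J\le CA\log R$. The construction has stopped by step $m$.

Put $u=u_m$ and $v=v_m$. By (7.4), the inequality on the grid extends to $|\langle\nabla\beta(au+bv),v\rangle|\le5\epsilon$ on the whole square. Thus
$$|\beta(au+bv)-\beta(au)|\le5\epsilon,\qquad |a|,|b|\le1.\tag{7.8}$$
Moreover,
$$u=\sum_ic_i\nabla\beta(x_i),\qquad\sum_i|c_i|\le\Lambda.\tag{7.9}$$

*Step 3. A noisy record of the construction.* Form a vector $\Theta$ from the following blocks:

- the vector $\theta$;
- the increments $u_j-u_i$ over all dyadic intervals $(i,j]\subset(0,m]$ with integer endpoints;
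- one zero block.

By (7.7), each of the $J+1$ dyadic levels contributes at most $R^2$ to the squared norm. So $\|\Theta\|^2\le(J+2)R^2$. Put
$$\tau=R^{-\eta/4},\qquad \tau_0=\tau/\sqrt{4J+5},\qquad W=\Theta+\tau_0\xi.$$

Each point $au_i+bv_i=(a-b)u_i+b\theta$ is a linear combination of blocks of $\Theta$. Its coefficients depend only on $i,a,b$, and their squares sum to at most $4J+5$. Use the zero block to make this sum exactly $4J+5$. The same combination $W_{i,a,b}$ of the blocks of $W$ then has distribution $N(au_i+bv_i,\tau^2\mathrm{Id})$.

Apply Lemma 7.2 with $d=[4(3A+7)/\eta]$ and $k=[R^{4d+6A+14}]+1$, and define
$$F(W)=\sum_{i<m}\ \sum_{(a,b)\in\Gamma}E(W_{i,a,b}).$$
The map $F$ does not depend on $\theta$. Its values have dimension at most $k_1=m|\Gamma|k\le R^{CA/\eta}$.

Put $\delta=R^{-2A-3}$. The points $x_i$ are not random, so (7.9) and Lemma 7.2 give
$$\mathbf E\operatorname{dist}(u,F(W))\le C_d\Lambda R^{-3A-7}\le\delta/4.$$
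The distance is therefore at most $\delta/2$ with probability at least $1/2$. Removing the mean $\Theta$ by (7.1), we obtain
$$\mathbf P\bigl(\operatorname{dist}(u,F(\tau_0\xi))\le\delta/2\bigr)\ge\Phi\bigl(-(2J+4)R/\tau\bigr)=:2p.\tag{7.10}$$
The distribution of the random subspace in (7.10) is the same for all $\theta$.

*Step 4. Choice of the subspaces.* Let $P_F$ denote orthogonal projection on $F$. Apply Lemma 7.1 in the space of matrices to $G=P_{F(\tau_0\xi)}/\sqrt{k_1}$, with $p$ as above and $\mu=\delta^2/(2R^2\sqrt{k_1})$. It gives subspaces $F_1,\dots,F_N$ with
$$\log N\le C_{A,\eta}R^{2+\eta/2}\log^2R\le R^{2+\eta}.$$

Use the conclusion of that lemma for the matrix $uu^{\mathsf T}$, whose norm is at most $R^2$. In view of (7.10), there is a $j$ with
$$\|P_{F_j}u\|^2\ge\|u\|^2-\delta^2/4-\delta^2/2.$$
Hence $\bar u=P_{F_j}u$ satisfies $\|u-\bar u\|\le\delta$. Since $\langle u,\theta\rangle\ge\|u\|^2$, we also have $\langle\bar u,\theta\rangle\ge\|\bar u\|^2-\delta R$.

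Put $u'=0$ if $\|\bar u\|^2\le\delta R$, and $u'=(1-\delta R/\|\bar u\|^2)\bar u$ otherwise. Then
$$u'\in F_j,\qquad\langle u',\theta-u'\rangle\ge0,\qquad\|u'-u\|\le\delta+\sqrt{\delta R}\le2\epsilon.$$
Since $\beta$ is 1-Lipschitz, (7.8) holds for the pair $u'$, $\theta-u'$ with right-hand side $11\epsilon\le R^{-A}/2$. By Step 1, this proves the theorem. ∎

### 7.4. Proof of Theorems of Section 5

*Proof of Theorem 5.1.* Let $0<\lambda\le1/2$ and $x\in(0,1)^n$. Let $\zeta_i$ be Bernoulli variables with mean $\lambda$ and let $U_i$ be uniform variables, all independent. Form $X$ from $x$ by replacing $x_i$ with $U_i$ whenever $\zeta_i=1$. For functions $v$ with zero integral, define
$$\langle G_\lambda(x),v\rangle=(n\lambda)^{-1/2}\,\mathbf E\Bigl[\phi(X)\sum_{i=1}^n\zeta_iv(U_i)\Bigr],\qquad\phi=1-K.$$
The sum has second moment $n\lambda\|v\|^2$. So this defines a function $G_\lambda(x)$ with zero integral and norm at most one.

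Suppose that $1+h\ge\lambda$ is a density and $\sqrt n\|h\|\le R$. Draw the $x_i$ independently from the density $q=1+h/(1-\lambda)$. Then $X$ is a sample from $1+h$. Differentiating the product density gives
$$\partial_v\beta(K,h)=\sum_i\int\phi(x)v(x_i)\prod_{j\ne i}(1+h(x_j))\,dx=\sqrt{n/\lambda}\;\mathbf E_q\langle G_\lambda(x),v\rangle.\tag{7.11}$$
Write $\mathbf P_0$ for the uniform distribution on $(0,1)^n$. By the Cauchy–Schwarz inequality, every event $S$ satisfies
$$\mathbf P_q(S)\le(1+4\|h\|^2)^{n/2}\mathbf P_0(S)^{1/2}\le e^{2R^2}\mathbf P_0(S)^{1/2}.$$
A probability is at most its square root, so also
$$\mathbf P_q(S)\le e^{R^2}\mathbf P_0(S)^{1/4}.\tag{7.12}$$

Apply Lemma 7.1 to $G_\lambda(x)$, where $x$ is uniform and, independently, $\lambda=2^{-l}$ with probability $2^{-l}$, $l\ge1$. Take $p=e^{-8R^2}$ and $\mu=e^{-R^2}$, and put
$$a=\max_j|\langle\psi_j,v\rangle|+e^{-R^2}\|v\|.$$
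For each dyadic $\lambda$, we have $\mathbf P_0(|\langle G_\lambda,v\rangle|>a)\le p/\lambda$. Hence (7.11) and (7.12) give
$$|\partial_v\beta(K,h)|\le\sqrt{n/\lambda}\,\bigl(a+\lambda^{-1/4}e^{-R^2}\|v\|\bigr)\le2\sqrt n\,\lambda^{-3/4}a.$$

Take $v=g-f$ and $h=f+tv$, $0\le t<1$. Then $1+h\ge(1-t)c_0$, so we can use a dyadic $\lambda$ between $(1-t)c_0/4$ and $(1-t)c_0/2$. Since $(1-t)^{-3/4}$ is integrable, integration in $t$ completes the proof. ∎

*Proof of Theorem 5.2.* Apply Theorem 5.1 with $R^2$ a large multiple of $L$, the multiple depending on $c_0$. The assertion on $\beta$ then holds as soon as $\|f_2\|\le2\rho$ and
$$\max_j|\langle f_2,\psi_j\rangle|\le\kappa:=\epsilon/(2C_{c_0}\sqrt n).$$

Let $\Pi$ be the metric projection on the closed convex set $\mathcal F(\rho)$. It does not increase the distance to $f$. Start from $u=0$ and repeat the following steps as long as one of them applies. In each, the sign is that of the inner product.

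- If $|\langle f-u,\psi_j\rangle|>\kappa$, replace $u$ by $\Pi(u\pm\kappa\psi_j)$.
- If $|\langle f-u,u\rangle|>\epsilon\rho^2$, replace $u$ by $\Pi(u\pm\epsilon u)$.

These steps decrease $\|f-u\|^2$ by at least $\kappa^2$ and $\epsilon^2\rho^2$ respectively. So there are at most $\rho^2/\kappa^2+\epsilon^{-2}$ of them, and the final $u$ serves as $f_1$.

This function is determined by the sequence of steps, and each step has at most $2N+2$ possibilities. Counting these sequences gives the bound on $|U_n|$. ∎

### 7.5. Proof of Theorem 6.1

In i and ii, the level is a fixed $\alpha$, $C_0=1$ and $R=n^{1/2-r}$.

*Proof of i.* Let $k=[R^4]$, and let $P$ be the projection on the first $k$ coordinates. Reject for large $\|Py\|^2$. By the central limit theorem, uniformly in $\|\theta\|\le R$,
$$\beta(\theta)=\Phi\bigl(x_\alpha-\|P\theta\|^2/\sqrt{2k}\bigr)+o(1).$$
For small $\epsilon$ and large $n$, (2.2) therefore forces $\|Pf_2\|\le n^{-r}/4$.

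So $\gamma PU$ is an $n^{-r}/4$-net of a $k$-dimensional ball of radius $n^{-r}$. Comparing volumes gives $H(U,n^{-r}/(4\gamma))\ge k\log2$. This proves i, since $k\asymp(n^{-r})^{-1/s}$.

*Proof of ii.* Let $N=[\exp(R^2/800)]$, and reject for large $\max_{j\le N}|y_j|$. The critical value is $(1+o(1))R/20$.

Let $e_j$ be the coordinate vectors, and split $Re_j=u_j+v_j$ orthogonally, with $\beta(v_j)\ge(1-\alpha)/2$. For large $n$ this implies $|\langle v_j,e_j\rangle|\le R/10$. By orthogonality,
$$\|v_j\|^2=\langle v_j,Re_j\rangle\le R^2/10.$$
Let $M$ be the matrix whose columns are the first $N$ coordinates of $u_j/R$, $j\le N$. Then $\|M-\mathrm{Id}\|^2\le N/10$, so at least $N/2$ singular values of $M$ are at least $1/2$. In particular, the $u_j$ span at least $N/2$ dimensions. This proves the assertion on subspaces.

The $\ell_1$ unit ball of $\mathbb R^N$ contains the Euclidean ball of radius $N^{-1/2}$. Hence, if $U$ is symmetric and convex, a projection of $\gamma U$ contains a ball of radius $n^{-r}/(2\sqrt N)$ and dimension at least $N/2$. Thus
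$$H(U,\delta_n)\ge(N/2)\log2,\qquad\delta_n=n^{-r}/(4\gamma\sqrt N).$$
Since $\log n=o(\log N)$, the assertion on entropy follows.

*Proof of iii.* Choose orthonormal vectors $e_1,\dots,e_N$ orthogonal to all the $\psi_j$. Let $\hat\jmath$ maximize $\langle y,e_j\rangle$, and reject if $\langle y,\psi_{\hat\jmath}\rangle>x_\alpha$. The index $\hat\jmath$ is independent of all the statistics $\langle y,\psi_j\rangle$, so the level is $\alpha$.

Take $g_j=Re_j/\sqrt n$. Since $\sqrt{2\log N}\le\sqrt{1-\eta}\,R$, under the signal $g_j+v$ we have $\hat\jmath=j$ with probability $1-o(1)$. This gives the formula.

*Proof of iv.* Put $d=[(A-2)/\eta]\ge2$ and $q=[R^{2+2\eta}]+1$. Constants below may depend on $A$ and $\eta$. Use blocks of coordinates $y_1,\dots,y_d\in\mathbb R^q$ and $y_0\in(\mathbb R^q)^{\otimes d}$, and define
$$T(y)=q^{-1/2}\sum_{i=1}^d(\|y_i\|^2-q)+q^{-d/2}\langle y_0,y_1\otimes\dots\otimes y_d\rangle.$$
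Its expectation is $F=F_2+F_{d+1}$, where
$$F_2(\theta)=q^{-1/2}\sum_{i=1}^d\|\theta_i\|^2,\qquad F_{d+1}(\theta)=q^{-d/2}\langle\theta_0,\theta_1\otimes\dots\otimes\theta_d\rangle.$$

For $\|\theta\|\le R$ we have $\mathbf E_\theta T^2\le CR^2$. Gaussian hypercontractivity then gives $\mathbf E_\theta|T|^l\le C_lR^l$ for every $l$. Let $K$ be $1/2+R^{-2}T$, truncated to $[0,1]$. On the ball of radius $R$,
$$\beta(\theta)=1/2-R^{-2}F(\theta)+o(R^{-A}).$$

Let $\omega_1,\dots,\omega_d$ be unit vectors in $\mathbb R^q$, and put $\omega=\omega_1\otimes\dots\otimes\omega_d$ and $\varrho=R/\sqrt{d+1}$. Take $\theta_i=\varrho\omega_i$ for $i\ge1$, and $\theta_0=\varrho\omega$. An orthogonal splitting $\theta=u+v$ satisfying (4.1) has
$$|F(au+bv)-F(au)|\le2R^{2-A},\qquad|a|,|b|\le1.$$
Put first $a=0$ and then $a=b$, and separate the homogeneous terms of degrees $2$ and $d+1$. This gives
$$F_2(v)\le CR^{2-A},\qquad|F_{d+1}(\theta)-F_{d+1}(u)|\le CR^{2-A}.$$

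The first bound implies $\|u_i-\theta_i\|\le C$ for $i\ge1$. Since $F_{d+1}(\theta)\asymp R^{1-d\eta}\ge R^{3-A}$, the second then implies $\langle u_0,\omega\rangle=(1+o(1))\varrho$.

Suppose that $u$ belongs to a subspace $E$, and let $E_0$ be the projection of $E$ on the block $y_0$. As $\|u_0\|\le R$, we obtain
$$\|P_{E_0}\omega\|\ge\frac1{2\sqrt{d+1}}.\tag{7.13}$$

Now choose the $\omega_i$ independently and uniformly on the sphere. If $\dim E\le R^{2d}$, then
$$\mathbf E\|P_{E_0}\omega\|^2\le R^{2d}q^{-d}\to0.$$
The left-hand side of (7.13) is 1-Lipschitz in each $\omega_i$. By concentration of measure on a product of spheres, (7.13) has probability at most $Ce^{-cq}$.

Therefore $\exp(R^{2+\eta})$ subspaces of dimension at most $R^{2d}$ cannot serve all these alternatives. Finally, $2d\ge A/(2\eta)$. ∎

## References

[1] Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

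[2] Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* **60**, 871–896.

[3] De, A., Mossel, E. and Neeman, J. (2019). Is your function low dimensional? *Proc. COLT 2019*.

[4] Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. (2010). Differential privacy under continual observation. *Proc. STOC 2010*, 715–724.

[5] Ermakov, M. (2017). On maxisets of nonparametric tests. arXiv:1708.04985.

[6] Ermakov, M. (2018). On consistency and inconsistency of nonparametric tests. arXiv:1807.09076.

[7] Ermakov, M. (2020). On uniform consistency of nonparametric tests II. arXiv:2004.07039.

[8] Ermakov, M. (2022). Nonparametric signal detection with small values of type I and type II error probabilities. arXiv:2206.14511.

[9] Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220.

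[10] Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* **2**, 127–151.

[11] Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* **28**, 239–253.

[12] Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

[13] Kock, A. B. and Preinerstorfer, D. (2021). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. arXiv:2103.11201.

[14] Kock, A. B. and Preinerstorfer, D. (2021). Superconsistency of tests in high dimensions. arXiv:2106.03700.

[15] Lovász, L. and Szegedy, B. (2007). Szemerédi's lemma for the analyst. *Geom. Funct. Anal.* **17**, 252–270.

[16] Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proc. CCC 2009*, 126–136.

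[17] Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* **2**, 527–550.

[18] Zheng, Z. and Wang, Y. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
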